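# How Sparse Is the k-Step Lasso? Sharp Lower Bounds for Coordinate Descent in the k-Step Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-step bootstrap of Hansen and Liao (2016) replaces each lasso fit by $k$ sweeps of cyclic coordinate descent from a warm start. Its theory requires the result to have $O(s)$ nonzero entries, where $s$ is the sparsity of the model. We show that eigenvalue conditions cannot deliver this for any fixed $k$. Under the usual sparse eigenvalue, penalty and warm start conditions, the largest possible support of the $k$th iterate has order $s+s\log^2 s\cdot\exp\{-\Theta(k/\log^2 s)\}$. Hence $\Theta(\log^2 s\,\log\log s)$ sweeps are necessary and sufficient to guarantee a support of order $s$. The lower bound holds without noise, with all eigenvalues of the Gram matrix arbitrarily close to one. It is also attained by the wild bootstrap itself, in a Gaussian regression without factors whose dimension $p$ is large enough relative to $s$ and $k$. For fixed $k$, the $O(s)$ property already fails with $p=n$. The property is restored by bounded absolute row sums of the Gram matrix or, in expectation, by running the last sweep in random order. We do not show that bootstrap intervals lose coverage.

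## 1. Introduction

Inference after lasso selection relies on the selected model being small. For the exact lasso this is well understood. With a suitable penalty and well-behaved sparse eigenvalues, the number of selected variables is at most a constant times the sparsity $s$; see Zhang and Huang (2008) and Belloni and Chernozhukov (2013). A bootstrap requires many lasso fits, however, so it is attractive to stop each of them early. The relevant model is then the support of an iterate.

To fix ideas, consider the proposal of Hansen and Liao (2016), hereafter HL. Adapting Andrews (2002), they start each bootstrap lasso at the solution from the original sample and run $k$ sweeps of the coordinate descent method of Fu (1998). Their Assumption 4.1(ii) requires the $k$th iterate to select $O(s)$ variables. Their Proposition 4.1 states that coordinate descent does so. The argument rests on sparse eigenvalues and does not depend on $k$, and HL suggest using the bootstrap in other lasso problems. (Numbered references are to the arXiv version.)

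Our first contribution is a lower bound that shows how far such a statement can go. For every $k\le c\log^2 s$, we construct a nearly orthogonal design and a warm start whose $k$th iterate has at least $cs\log^2 s$ nonzero entries. For larger $k$ we determine the decay of the worst case, up to the constant in the exponent. In particular, $O(s)$ sparsity is guaranteed only after $\Theta(\log^2 s\,\log\log s)$ sweeps.

The difficulty is the delay. A support of order $s\log^2 s$ is possible only in a sweep that removes a constant fraction of the optimization error allowed at the start. The algorithm must therefore preserve that error for $k-1$ sweeps and then spend it at once, on a strongly convex objective. We obtain this behavior from a relay, in which $\ell_1$ mass passes from one group of coordinates to the next at increasing speed.

The closest work on supports, besides HL, is Zhao, Liu and Zhang (2018). They note that cyclic selection may admit too many variables, and they prove sparsity for modified selection rules. Xiao and Zhang (2013) prove sparsity for proximal gradient iterates. We know of no published lower bound for the cyclic rule under sparse eigenvalue conditions.

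Logarithmic factors are familiar in convergence rates, where they come from the norm of triangular truncation (Kwapień and Pełczyński, 1970). Oswald (1994) showed that they are unavoidable for Gauss–Seidel iteration, and Li et al. (2018) obtained a $\log^2 p$ iteration bound for strongly convex penalized least squares. Oswald and Zhou (2017) removed the logarithm for linear systems by shuffling. We borrow from this literature the use of a matrix with entries $1/(i-j)$, and the idea of shuffling. The accelerating transfer is loosely modeled on energy cascades such as that of Tao (2016).

Our second contribution is to show that the bootstrap can produce these examples by itself. This needs a separate argument, because the bootstrap starts at the lasso estimate and generates its data from the post-lasso estimate, and neither can be chosen freely. We give Gaussian regressions in which the bootstrap model attains the lower bound with probability tending to one.

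Our examples violate HL's Assumption 3.1(iii), which bounds the absolute row sums of the covariance matrix. They therefore do not contradict HL's bootstrap theorem. They show that the sparsity property depends on that assumption, since it fails if the row sums are allowed to diverge at any rate. Our constants are not optimized, and the results concern worst-case orders as $s\to\infty$.

Section 2 describes the problem and the algorithm. Section 3 states the worst-case bounds, and Section 4 treats the bootstrap. Section 5 constructs the design. Proofs are collected in the appendices.

Throughout, $\|v\|_0$ is the number of nonzero entries of a vector and $\|M\|$ is the spectral norm of a matrix. We write $M_-$ and $M_+$ for the strictly lower and strictly upper triangular parts of $M$. "Row sums" are sums of absolute values. The indicator vector of a set $S$ is $1_S$, and $\partial$ denotes the subdifferential. Positive constants $c,C$ may change from line to line.

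## 2. The k-Step Lasso Problem and Algorithm

### 2.1. The Lasso Problem

Consider a linear model with coefficient $\gamma^\circ\in\mathbb R^p$, Gram matrix $G$ and score vector $z$. Up to an additive constant, the lasso objective is

$$
F(\beta)=\tfrac12(\beta-\gamma^\circ)'G(\beta-\gamma^\circ)-z'(\beta-\gamma^\circ)+\lambda\|\beta\|_1. \tag{2.1}
$$

In the bootstrap, $\gamma^\circ$ is the post-lasso estimate. Penalty loadings can be absorbed by rescaling the coordinates, which does not change the supports of the iterates.

### 2.2. The Algorithm

> **Algorithm ($k$-Step Lasso).** Start from $\beta^0$. For $l=1,\dots,k$, visit the coordinates $j=1,\dots,p$ in order. At each visit, minimize $F$ over coordinate $j$ with the others held at their current values. Call the result of the $l$th sweep $\beta^l$.

When $G$ has a positive diagonal, $\beta^l$ is the unique vector satisfying

$$
G(\beta^l-\gamma^\circ)-G_+(\beta^l-\beta^{l-1})-z+\lambda\zeta^l=0
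\quad\text{for some }\zeta^l\in\partial\|\beta^l\|_1. \tag{2.2}
$$

This differs from the optimality condition of the exact lasso only through the term involving $G_+$.

## 3. Assumptions and Worst-Case Theory

### 3.1. Regularity Conditions

Fix $\phi>1$, $\tau\in(0,1)$ and $A\ge0$. Let $s\ge3$ and $q=\lceil C_0s\rceil$, where $C_0$ is a sufficiently large constant depending only on $(\phi,\tau,A)$.

**Assumption 3.1.**

(i) (Sparsity and penalty) $\|\gamma^\circ\|_0\le s$ and $\|z\|_\infty\le(1-\tau)\lambda$.

(ii) (Sparse eigenvalues) $G$ is positive semidefinite, and $\phi^{-1}\|v\|_2^2\le v'Gv\le\phi\|v\|_2^2$ whenever $\|v\|_0\le q$.

(iii) (Warm start) $F(\beta^0)\le F(\gamma^\circ)+A\lambda^2s$.

Conditions (i) and (ii) are the standard ones under which the exact lasso selects $O(s)$ variables. Condition (iii) says that the starting value is accurate to the order of the statistical error.

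### 3.2. Main Results

**Theorem 3.1.** *Fix $\varepsilon\in(0,1/2]$. There are positive constants $c,C,c_1,H_0$, depending only on $\varepsilon$, with the following property. Suppose that*

$$
H_0\le H\le c_1\log s,\qquad 1\le k\le H^2\log H. \tag{3.1}
$$

*For each $\lambda>0$, there are a correlation matrix $\Sigma$ and $s$-sparse vectors $\gamma^\circ,\beta^0$ such that, with $G=\Sigma$ and $z=0$:*

*(i) $\|\Sigma-I\|\le\varepsilon$, and the row sums of $\Sigma$ are at most $CH^2$;*

*(ii) $F(\beta^0)\le F(\gamma^\circ)$;*

*(iii) $\|\beta^k\|_0\ge c\,sH^2\exp(-Ck/H^2)$.*

The design depends on $k$, as is appropriate when the number of sweeps is fixed in advance. The next result shows that the example is extremal and gives two ways of excluding it.

**Theorem 3.2.** *Under Assumption 3.1, the following hold for every $k\ge1$, with constants depending only on $(\phi,\tau,A)$.*

*(i) $\|\beta^k\|_0\le Cs\{1+\log^2 s\cdot\exp(-ck/\log^2 s)\}$.*

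*(ii) If $G$ is entrywise within $1/q$ of a symmetric matrix with row sums at most $R$, where $R\ge1$, then $\|\beta^k\|_0\le CRs$.*

*(iii) If the $k$th sweep uses a fresh, uniformly random order, then $\mathrm E\|\beta^k\|_0\le Cs$.*

Let $\mathcal M(s,k)$ be the largest value of $\|\beta^k\|_0$ for the cyclic algorithm, over all dimensions and all problems satisfying Assumption 3.1.

**Corollary 3.1.** *For all sufficiently large $s$ and all $k\ge1$,*

$$
cs\left\{1+\log^2 s\cdot e^{-Ck/\log^2 s}\right\}\le\mathcal M(s,k)\le Cs\left\{1+\log^2 s\cdot e^{-ck/\log^2 s}\right\}.
$$

*In particular, $\mathcal M(s,k)\ge cs\log s$ if $k\le c\log^2 s\,\log\log s$, and $\mathcal M(s,k)\le Cs$ if $k\ge C\log^2 s\,\log\log s$.*

Thus additional sweeps do not improve the worst-case order until their number exceeds $\log^2 s$. The two theorems also identify the role of the row sums. If $k$ is fixed and the row sums of $G$ are at most $R$, the worst case has order $s\min\{R,\log^2 s\}$.

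## 4. k-Step Bootstrap

### 4.1. The Procedure

We use the cross-sectional case of HL's model, without factors or fixed effects:

$$
y_i=\alpha d_i+U_i'\theta+\epsilon_i,\qquad d_i=U_i'\gamma_d+\eta_i,\qquad i\le n. \tag{4.1}
$$

The controls $U_i\in\mathbb R^p$ are observed. The penalty level is $\lambda=c_0n^{-1/2}\Phi^{-1}(1-\pi_n/(2p))$, where $c_0>1$, $\pi_n\to0$ and $\log(1/\pi_n)=O(\log p)$.

> **Algorithm (Selection in the $k$-Step Wild Bootstrap).**
>
> 1. Let $\tilde\gamma_d$ minimize $(2n)^{-1}\sum_i(d_i-U_i'\gamma)^2+\lambda\sum_j\widehat\Psi^d_j|\gamma_j|$. Define $\tilde\gamma_y$ likewise, and let $\widehat J$ be the union of their supports.
> 2. Regress $d_i$ on the controls in $\widehat J$, obtaining $\widehat\gamma_d$ and residuals $\widehat\eta_i$.
> 3. Draw weights $w_i^U,w_i^D$. Set $U_i^*=w_i^UU_i$ and $d_i^*=U_i^{*\prime}\widehat\gamma_d+w_i^D\widehat\eta_i$.
> 4. On these data, run $k$ sweeps from $\tilde\gamma_d$ with the original penalty and loadings.

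The outcome equation is also resampled, and the bootstrap model $\widehat J^*$ is the union of the two resulting supports. We use only that $\widehat J^*$ contains the support from step 4.

### 4.2. Size of the Bootstrap Model

**Assumption 4.1.**

(i) $p\ge n$ and $s^2\log^3p=O(n)$.

(ii) The two sequences of weights are i.i.d. and independent of each other and of the data. They have mean zero and variance one, and $P(|w|>t)\le C\exp(-t^c)$ for some $c,C>0$.

(iii) $\max_j|\widehat\Psi_j^x-1|=O_P(1/\sqrt{\log p})$ for $x\in\{y,d\}$.

The rate restriction in (i) is HL's. In the Gaussian model below, their loadings satisfy (iii) whenever the preliminary residuals have mean squared error $O_P(s\log p/n)$; see Appendix C.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1/2]$ and suppose Assumption 4.1 holds. Let $H=H_n$ and $k=k_n$ satisfy (3.1) and $H^{7k}=o(\log p)$. There is a sequence of models (4.1) with i.i.d. observations such that:*

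*(i) $U_i\sim N(0,\Sigma_p)$, $\eta_i\sim N(0,1)$ and $\epsilon_i\sim N(0,1)$ are independent, $\|\Sigma_p-I\|\le\varepsilon$, and the row sums of $\Sigma_p$ are at most $CH^2$;*

*(ii) $\alpha=0$, $\theta=0$, $\|\gamma_d\|_0\le s$ and $\|\gamma_d\|_\infty\le C\lambda$;*

*(iii) with probability tending to one over the data and the weights,*

$$
|\widehat J|\le Cs\qquad\text{and}\qquad|\widehat J^*|\ge c\,sH^2\exp(-Ck/H^2).
$$

Three cases are worth recording, each with $s\to\infty$.

- Let $k$ be fixed and let $H\to\infty$ slowly. Then $|\widehat J^*|/s\to\infty$ for every $p$ allowed by Assumption 4.1, including $p=n$. The row sums may diverge as slowly as desired.
- If $k$ is fixed and $(\log s)^{7k}=o(\log p)$, the full order $s\log^2s$ is attained.
- If $\log p\asymp n^{1/4}$ and $\log s\le(\log n)^{2/5}$, the theorem covers every $k\le c\log^2s\,\log\log s$.

These results also locate a gap in the proof of HL's Proposition 4.1. Their Appendix B.3 stacks the selected regressors into one long vector and bounds its length by a sparse eigenvalue. That length is the Frobenius norm of the selected submatrix, whereas the sparse eigenvalue controls only its spectral norm. By Theorem 3.1, no argument from eigenvalues alone can replace this step.

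Theorem 3.2(ii) supplies a replacement under HL's row sum condition, provided the bootstrap Gram matrix is entrywise within $o_P(1/s)$ of its population counterpart. Without that condition, Theorem 3.2(iii) shows that it suffices to shuffle the last sweep. By Lemma B.1, shuffling keeps the optimization error at $O(\lambda^2s)$.

## 5. Constructing the Design

We set $\lambda=1$ by scaling. The design is a ring of identical cells. Its main feature is that one sweep imitates, in most cells, one step of the implicit recursion

$$
0\in v^l+\partial\|v^l\|_1+B(v^l-v^{l-1}).
$$

Here $B$ is antisymmetric and may have norm of order $\log s$, although the Gram matrix is close to the identity.

### 5.1. The Relay

We first choose a trajectory for this recursion. The coordinates come in groups of sizes $r_0,\dots,r_m$, and $x_j$ is the $\ell_1$ mass of group $j$. The mass starts in group $m$ and is handed down to the large group $0$. A handover lasting $T$ sweeps loses a fraction $O(1/T)$ of the objective. Slow handovers provide the delay, and the durations then shrink geometrically.

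**Lemma 5.1.** *Let $H\ge10$ and $k\ge1$. There are $m\in\{1,\dots,k\}$, positive integers $r_0=\lceil H^2\rceil,r_1,\dots,r_m$, an antisymmetric matrix $(\Omega_{ij})_{0\le i,j\le m}$, and vectors $x^0,\dots,x^k$ with $0\le x_j^l\le r_j/100$, such that:*

*(i) $0\in x_j^l/r_j+\partial|x_j^l|+[\Omega(x^l-x^{l-1})]_j$ for all $j$ and $1\le l\le k$;*

*(ii) $x_j^0=0$ for $j<m$, $x_m^0\ge r_m/206$, and $x_0^k\ge1/6$;*

*(iii) for an absolute constant $C$,*

$$
\max_{j\ge1}r_j\le Ce^{Ck/H^2},\qquad
\big\|(\Omega_{ij}\sqrt{r_ir_j})\big\|\le CH,\qquad
\max_i\sum_j|\Omega_{ij}|r_j\le CH^2.
$$

### 5.2. One Cell

The bootstrap starts at a point where, apart from noise, every active coordinate is already optimal. We therefore add a device that sets the relay in motion. A trigger coordinate enters the model and drives some latch coordinates to zero. This changes the force on group $m$ once and for all.

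Put

$$
L=\lceil64/\varepsilon^2\rceil,\quad\mu=2/L,\quad\kappa=L^{-2},\quad\xi=x_m^0/r_m,\quad\vartheta=\kappa(1+\xi)/\mu\in[\mu/4,\mu/2].
$$

A cell has $r_j$ coordinates of type $j$ for each $j<m$, and $r_m/\kappa^2$ coordinates of type $m$. Each coordinate of type $m$ is preceded by its own trigger and its own $L$ latches, in that order. Let $d_0$ be the dimension of the cell. Define two $d_0\times d_0$ matrices.

- $B$ is antisymmetric. Its entry between types $i$ and $j$ is $\Omega_{ij}$, multiplied by $\kappa$ if one of the types is $m$. It vanishes on triggers and latches.
- $Q$ is symmetric with unit diagonal. It has entry $\mu$ between a trigger and each of its latches, and entry $-\mu$ between a coordinate of type $m$ and its first latch. All other entries are zero.

Let $v^0$ equal $\kappa\xi$ on type $m$, $\vartheta$ on latches, and zero elsewhere. Call its support $S$. Let $b$ equal $1/(1-\mu)$ on type $m$ and on first latches, one on the other latches, and zero elsewhere. Then

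$$
Qb=\begin{cases}1&\text{on }S,\\ 2+\mu^2/(1-\mu)&\text{on triggers},\\ 0&\text{elsewhere}.\end{cases} \tag{5.1}
$$

**Lemma 5.2.** *There are vectors $v^1,\dots,v^k$, with $v^l$ equal to $x_j^l/r_j$ on each type $j<m$, such that*

$$
Q(v^0+b)\in(I+Q_-)v^l+Q_+v^{l-1}+B(v^l-v^{l-1})+\partial\|v^l\|_1. \tag{5.2}
$$

*Moreover, $\|B(v^l-v^{l-1})\|_\infty\le2$.*

### 5.3. The Ring

Assume (3.1), and set

$$
N=\Big\lfloor\frac{s\kappa^2}{r_m(L+2)}\Big\rfloor,\qquad W=\lfloor s^{1/3}\rfloor,\qquad\Lambda=\sum_{t=1}^W\frac1t.
$$

Let $K$ be the $N\times N$ circulant matrix with $K_{i,i-t}=-K_{i,i+t}=1/(\Lambda t)$ for $1\le t\le W$, indices taken modulo $N$, and zeros elsewhere. Order the coordinates cell by cell, and define

$$
\Sigma=I_N\otimes Q+K\otimes B.
$$

This matrix is symmetric because $K$ and $B$ are both antisymmetric. With $\mathbf 1\in\mathbb R^N$ the vector of ones, put

$$
\bar\beta^l=\mathbf 1\otimes v^l,\qquad\gamma^\circ=\mathbf 1\otimes(v^0+b),\qquad\gamma^\dagger=\mathbf 1\otimes(v^0+Q^{-1}1_S).
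$$

The vectors $\bar\beta^0,\gamma^\circ,\gamma^\dagger$ are supported on triggers, latches and type $m$, so they are $s$-sparse. Let $\bar S$ be the support of $\bar\beta^0$. Since $K\mathbf 1=0$,

$$
\Sigma(\gamma^\dagger-\bar\beta^0)=1_{\bar S},\qquad\Sigma(\gamma^\circ-\bar\beta^0)=\mathbf 1\otimes Qb. \tag{5.3}
$$

Thus, if the true coefficient is $\gamma^\dagger$, then $\bar\beta^0$ is the population lasso and $\gamma^\circ$ is the population post-lasso.

**Proposition 5.1.** *Let $c_1$ be small enough and $H_0$ large enough. Then $\Sigma$ satisfies Theorem 3.1(i), and $N\ge cs\,e^{-Ck/H^2}$. There is also a constant $C_2$ for which the following holds with $\varrho=(C_2H)^{-k-1}\sqrt N$. Suppose that $\|\beta^0-\bar\beta^0\|_2\le\varrho$ and that, for $1\le l\le k$,*

$$
\big\|(I+\Sigma_-)\beta^l+\Sigma_+\beta^{l-1}+\zeta^l-\Sigma\gamma^\circ\big\|_2\le\varrho\quad\text{for some }\zeta^l\in\partial\|\beta^l\|_1. \tag{5.4}
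$$

*Then $\|\beta^k\|_0\ge NH^2/4$.*

The tolerance $\varrho$ will absorb the sampling error in Theorem 4.1.

## Appendix A. Proof of Theorem 3.1

### A.1. Proof of Lemma 5.1

**Step 1: Choose the durations.** Let $t_1=5$ and $t_{i+1}=\lfloor1.2t_i\rfloor$, so that $1.1t_i\le t_{i+1}\le1.2t_i$. Let $i^*$ be the largest index with $t_{i^*}\le H$ and $t_1+\dots+t_{i^*}\le k+4$.

Take one copy of each of $t_1,\dots,t_{i^*}$. Add further copies greedily, largest first, keeping the total at most $k+4$. Each $t_i$ with $i<i^*$ is added at most once. So is $t_{i^*}$, unless $t_{i^*+1}>H$. In that case $t_{i^*}>H/1.2$, and it is added at most $(k+4)/t_{i^*}$ times. The final shortfall is less than five.

Sort the resulting numbers as $T_1\le\dots\le T_m$. Then $m\le k$, $T_1=5$, $T_m\le H$, and

$$
\frac{T_{j+1}}{T_j}\le1.2,\qquad k\le\sum_jT_j\le k+4,\qquad\sum_j\frac1{T_j}\le C+\frac{Ck}{H^2}. \tag{A.1}
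$$

**Step 2: Construct one handover, backward in time.** Let $X>0$, let $T\ge1$ be an integer, and let $r,r'\ge100X$. For $\sigma\ge0$, define

$$
(a_0,a_0')=(0,X),\qquad a_{t+1}=a_t+\sigma\Big(1+\frac{a_t'}{r'}\Big),\qquad a_{t+1}'=a_t'-\sigma\Big(1+\frac{a_t}r\Big). \tag{A.2}
$$

If $a_t'\ge0$ for all $t\le T$, then $a_t$ is nondecreasing and $a_t'$ falls by at least $\sigma$ at each step. Hence $\min_{t\le T}a_t'$ is positive at $\sigma=0$ and nonpositive at $\sigma=X/T$. By continuity, we can choose $\sigma\in(0,X/T]$ so that the minimum is zero. Then $a_T'=0$.

Both brackets in (A.2) lie in $[1,1.02]$, and the first is at most $1.01$. Summing the increments gives

$$
X/1.02\le T\sigma\le X,\qquad X/1.02\le a_T\le1.01X. \tag{A.3}
$$

Let $\mathcal E(a,a')=a+a^2/(2r)+a'+a'^2/(2r')$. The first-order terms cancel in each increment of $\mathcal E$ along (A.2). The increment therefore equals

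$$
\frac{(a_{t+1}-a_t)^2}{2r}+\frac{(a_{t+1}'-a_t')^2}{2r'}\in\Big[0,\frac X{T^2}\Big]. \tag{A.4}
$$

**Step 3: Chain the handovers.** Set $X_0=1$. For $j=1,\dots,m$, put $r_j=\lceil200X_{j-1}\rceil$ and apply Step 2 with $(X,T,r,r')=(X_{j-1},T_j,r_j,r_{j-1})$. Let $X_j=a_T$ and $\omega_j=1/\sigma$. Since $r_0\ge100X_0$, and $r_j\ge100X_j$ by (A.3), Step 2 applies at every stage.

By (A.4), the numbers $\mathcal E_j=X_j+X_j^2/(2r_j)$ satisfy $\mathcal E_{j-1}\le\mathcal E_j\le(1+1/T_j)\mathcal E_{j-1}$. Together with (A.1) and (A.3), this gives

$$
0.99\le X_j\le Ce^{Ck/H^2},\qquad r_j\le206X_j\ \ (j\ge1),\qquad0.97\le\frac{\omega_{j+1}}{\omega_j}\le1.25. \tag{A.5}
$$

Run the stages in the order $j=m,\dots,1$. During stage $j$, let $(x_j,x_{j-1})$ pass through $(a_t,a_t')$ for $t=T_j,\dots,0$, with all other entries zero. This defines $x^0,x^1,\dots$. By (A.1), step $k$ is one of the five steps of stage 1, so $x_0^k\ge1/\omega_1\ge1/6$. This proves (ii).

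**Step 4: Verify the recursion.** Set $\Omega_{j-1,j}=\omega_j$ and $\Omega_{j-1,j+1}=\omega_j/2$ whenever the indices exist. Extend by antisymmetry, with all other entries zero.

In a step of stage $j$, write $u=1+x_{j-1}^l/r_{j-1}$ and $u'=1+x_j^l/r_j$. Both lie in $[1,1.02]$. By (A.2), $x_j$ falls by $u/\omega_j$ and $x_{j-1}$ rises by $u'/\omega_j$. Entries $j-1$ and $j$ of $\Omega(x^l-x^{l-1})$ are therefore $-u$ and $-u'$. So (i) holds at these indices with subgradient one.

The only other entries that can be nonzero are $j-3$, $j-2$, $j+1$ and $j+2$. They equal, respectively,

$$
\frac{\omega_{j-2}}{2\omega_j}u',\qquad\frac{\omega_{j-1}}{\omega_j}\Big(u'-\frac u2\Big),\qquad\frac{\omega_{j+1}}{\omega_j}u-\frac{u'}2,\qquad\frac{\omega_{j+1}}{2\omega_j}u.
$$

All four lie in $[0,1]$ by (A.5). Since $x^l$ vanishes at these indices, (i) follows.

**Step 5: Bound the matrix.** Each row of $\Omega$ has at most four nonzero entries, and $\omega_j\le1.02H/X_{j-1}$. Neighboring $X_j$ are comparable by (A.3). Hence, for $i,j\ge1$, both $|\Omega_{ij}|r_j$ and $|\Omega_{ij}|\sqrt{r_ir_j}$ are at most $CH$. The entries involving index zero are at most $\omega_1\le6$, while $r_1,r_2\le C$ and $r_0\le2H^2$. This proves (iii). ∎

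### A.2. Proof of Lemma 5.2

Coordinate $j$ of (5.2) says that $v_j^l+\partial|v_j^l|$ contains

$$
f_j:=v_j^0+(Qb)_j-[Q_-(v^l-v^0)]_j-[Q_+(v^{l-1}-v^0)]_j-[B(v^l-v^{l-1})]_j.
$$

For $l\ge1$, let $v^l$ equal $x_j^l/r_j$ on type $j<m$, $\kappa x_m^l/r_m$ on type $m$, and zero on latches. On triggers, let it equal

$$
g_l=1+\frac{\mu^2}{1-\mu}+2\vartheta\,1\{l\ge2\}\in[1,2].
$$

Then $B(v^l-v^{l-1})$ equals $[\Omega(x^l-x^{l-1})]_j$ on type $j<m$, and $\kappa[\Omega(x^l-x^{l-1})]_m$ on type $m$. By Lemma 5.1(i), its entries are at most two in absolute value. We check each kind of coordinate.

- *Triggers.* By (5.1) and $L\mu=2$, we have $f_j=g_l+1$.
- *Latches.* Here $f_j=\vartheta+1-\mu g_l$, plus a term of absolute value at most $\mu\kappa$ for first latches. Since $\vartheta\le\mu/2$, we get $f_j\in[0,1]$.
- *Types $j<m$.* The condition is exactly Lemma 5.1(i).
- *Type $m$.* Let $\zeta\in\partial|x_m^l|$ be the subgradient in Lemma 5.1(i). Then

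$$
f_j=\kappa\xi+1-\mu\vartheta-\kappa[\Omega(x^l-x^{l-1})]_m=v_j^l+(1-\kappa+\kappa\zeta).
$$

The last bracket lies in $[-1,1]$ and equals one when $x_m^l>0$. ∎

### A.3. Proof of Proposition 5.1

**Step 1: Bound the spectrum and the dimensions.** By (3.1) and Lemma 5.1, $r_m$ and $d_0$ are bounded by a power of $\log s$. A large $H_0$ forces $s$ to be large. Hence $N\ge cs\,e^{-Ck/H^2}$, $N\ge s^{0.9}$ and $W\le\sqrt N$.

The eigenvalues of $K$ have moduli $2\Lambda^{-1}|\sum_{t\le W}\sin(tx)/t|$ with $x\in[0,\pi]$. The terms with $t\le1/x$ contribute at most one to the sum. By summation by parts, the others contribute at most $\pi$. Thus $\|K\|\le9/\Lambda\le27/\log s$.

The matrix $B$ acts on the normalized indicators of the types as $(\Omega_{ij}\sqrt{r_ir_j})$, and it vanishes on their orthogonal complement. So $\|B\|\le h$ for some $h=CH\ge1$, and $\|K\otimes B\|\le\varepsilon/2$ when $c_1$ is small. Also, $\|Q-I\|$ and $\|Q_+\|$ are at most $\mu\sqrt L+\mu\le\varepsilon/2$. The row sums of $K$ equal two, those of $B$ are at most $CH^2$, and those of $Q$ are at most three. This gives Theorem 3.1(i).

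**Step 2: Insert the cell trajectory.** We have $\Sigma_\pm=I\otimes Q_\pm+K_\pm\otimes B$ and $K_+\mathbf 1=-K_-\mathbf 1$. By Lemma 5.2, there are $\bar\zeta^l\in\partial\|\bar\beta^l\|_1$ such that

$$
\bar\rho^l:=(I+\Sigma_-)\bar\beta^l+\Sigma_+\bar\beta^{l-1}+\bar\zeta^l-\Sigma\gamma^\circ
$$

equals $\{(K_-\mathbf 1)_i-1\}B(v^l-v^{l-1})$ in cell $i$. For $W<i\le N-W$, we have $(K_-\mathbf 1)_i=1$. Thus $\bar\rho^l$ is supported on the other $2W$ cells, and $\|\bar\rho^l\|_2\le6\sqrt{2Wd_0}$.

**Step 3: Localize the error.** We use exponential weights in the manner of Combes and Thomas (1973). Call cell $i$ central if $N/4<i\le3N/4$. Let $\Pi$ be the diagonal matrix that multiplies cell $i$ by $(1+1/(8h))^{-\mathrm{dist}(i)/W}$, where $\mathrm{dist}(i)$ is the circular distance to the central cells.

The cells supporting $\bar\rho^l$ are at distance at least $N/5$, so their weights are at most $\exp\{-\sqrt N/(45h)\}$. Since $(C_2H)^{k+1}\le\exp(\log^3s)$ for large $s$, we obtain $\|\Pi\bar\rho^l\|_2\le\varrho$.

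Conjugation by the weights changes each entry of $K$ by at most a fraction $1/(8h)$. Hence $\|\Pi\Sigma_\pm\Pi^{-1}-\Sigma_\pm\|\le1/4$ and $\|\Pi\Sigma_+\Pi^{-1}\|\le3h$. Moreover, every vector $e$ satisfies

$$
e'(I+\Sigma_-)e=\tfrac12e'(I+\Sigma)e\ge\tfrac34\|e\|_2^2.
$$

Let $e^l=\Pi(\beta^l-\bar\beta^l)$. Subtract the equation for $\bar\beta^l$ from that for $\beta^l$, and take the inner product with $\Pi e^l$. The subgradient term is nonnegative coordinate by coordinate. Therefore

$$
\tfrac12\|e^l\|_2\le3h\|e^{l-1}\|_2+2\varrho.
$$

By induction, $\|e^k\|_2\le(10h)^k\varrho$.

**Step 4: Count.** The central cells contain at least $Nr_0/3$ coordinates of type zero. On each of them, $\bar\beta^k$ is at least $1/(6r_0)$ and the weight is one. So $\beta^k$ vanishes on at most $36r_0^2(10h)^{2k}\varrho^2$ of them. For large $C_2$, this number is at most $Nr_0/12$. Hence $\|\beta^k\|_0\ge Nr_0/4\ge NH^2/4$. ∎

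### A.4. Proof of Theorem 3.1

Take $\beta^0=\bar\beta^0$. By (2.2), the iterates satisfy (5.4) with zero on the left. Proposition 5.1 gives (i) and (iii). Since $v^0,b\ge0$ and $b'Qb=\|b\|_1$,

$$
F(\beta^0)-F(\gamma^\circ)=N\big(\tfrac12b'Qb-\|b\|_1\big)\le0.
$$

This is (ii). ∎

## Appendix B. Proof of Theorem 3.2 and Corollary 3.1

Set $\lambda=1$. Write $\|v\|_G=(v'Gv)^{1/2}$ and $\|v\|_{(q)}=\|v\|_2+\|v\|_1/\sqrt q$.

### B.1. Preliminary Bounds

Split $v$ into blocks of $q$ entries, in decreasing order of magnitude. The $\ell_2$ norms of all blocks after the first sum to at most $\|v\|_1/\sqrt q$. This standard decomposition and Assumption 3.1(ii) give

$$
\|v\|_G\le\sqrt\phi\,\|v\|_{(q)},\qquad\|v\|_2\le\sqrt\phi\,\|v\|_G+(1+\phi)\|v\|_1/\sqrt q. \tag{B.1}
$$

By the Cauchy–Schwarz inequality,

$$
\|(Gv)_I\|_2\le\sqrt\phi\,\|v\|_G\quad\text{if }|I|\le q. \tag{B.2}
$$

Let $\mathcal L=\{\beta:F(\beta)\le F(\gamma^\circ)+As\}$. This set contains every minimizer, and every point visited by coordinate descent in any order. Put

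$$
E(\beta)=\{j:|[G(\beta-\gamma^\circ)]_j|>\tau/2\}.
$$

**Lemma B.1.** *There is $C_1=C_1(\phi,\tau,A)$ such that the following holds for all large enough $C_0$. If $\beta\in\mathcal L$ and $\Delta=\beta-\gamma^\circ$, then each of*

$$
F(\beta)-\min F,\qquad\|\Delta\|_G^2,\qquad\|\Delta\|_1,\qquad\|\Delta\|_{(q)}^2,\qquad|E(\beta)|
$$

*is at most $C_1s$. Every minimizer $\widehat\beta$ is supported on $E(\widehat\beta)$.*

*Proof.* For any $\beta$,

$$
F(\beta)-F(\gamma^\circ)\ge\tfrac12\|\Delta\|_G^2+\tau\|\Delta\|_1-2\sqrt s\,\|\Delta\|_2\ge\tfrac14\|\Delta\|_G^2+\tfrac\tau2\|\Delta\|_1-4\phi s.
$$

The second inequality uses (B.1) and $q\ge16(1+\phi)^2s/\tau^2$. This proves the first three bounds, and (B.1) gives the fourth.

By (B.2), a subset of $E(\beta)$ with at most $q$ elements has at most $4\phi\|\Delta\|_G^2/\tau^2$ elements. For large $C_0$ this number is below $q$, so it bounds $|E(\beta)|$. Finally, the subgradient $z-G(\widehat\beta-\gamma^\circ)$ has absolute value at most $1-\tau/2$ outside $E(\widehat\beta)$. ∎

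The next lemma adapts the dyadic proof of the Rademacher–Menshov inequality.

**Lemma B.2.** *For all $a,v\in\mathbb R^p$,*

$$
|a'G_+v|\le\phi\,(\log_2q)\|a\|_2\|v\|_2+7\phi\|a\|_{(q)}\|v\|_{(q)}.
$$

*Proof.* Assume $a,v\ne0$, and discard coordinates where both vanish. Partition $[0,1)$ into consecutive intervals $P_j$ of lengths $\frac12(|a_j|/\|a\|_1+|v_j|/\|v\|_1)$. On $P_i\times P_j$, define $f=G_{ij}a_iv_j/(|P_i||P_j|)$. Then $|f|\le4\phi\|a\|_1\|v\|_1$, and

$$
\iint_{x<y}f=a'G_+v+\tfrac12\sum_jG_{jj}a_jv_j.
$$

For an interval $I$, let $a^I_j=a_j|I\cap P_j|/|P_j|$, and define $v^I$ likewise. Then $\iint_{I\times I'}f=(a^I)'Gv^{I'}$ and $\|a^I\|_1\le2|I|\|a\|_1$. For disjoint intervals, $\sum_I\|a^I\|_2^2\le\|a\|_2^2$.

Decompose $\{x<y\}$ into the products of the left and right halves of the dyadic intervals of length $2^{-i}$, for $0\le i<\lceil\log_2q\rceil$. The remainder has area at most $1/(2q)$ and contributes at most $2\phi\|a\|_1\|v\|_1/q$. By (B.1) and the Cauchy–Schwarz inequality, level $i$ contributes at most

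$$
\phi\Big(\|a\|_2+\frac{\|a\|_1}{\sqrt{2^iq}}\Big)\Big(\|v\|_2+\frac{\|v\|_1}{\sqrt{2^iq}}\Big)\le\phi\|a\|_2\|v\|_2+\phi2^{-i/2}\|a\|_{(q)}\|v\|_{(q)}.
$$

Summing over $i$ and adding the diagonal term proves the lemma. ∎

### B.2. Proof of Theorem 3.2(i) and (ii)

Let $\delta=\beta^k-\beta^{k-1}$ and $\Gamma_k=F(\beta^k)-\min F$. Each coordinate problem is $\phi^{-1}$-strongly convex, so

$$
\|\delta\|_2^2\le2\phi(\Gamma_{k-1}-\Gamma_k). \tag{B.3}
$$

**Step 1: Bound the support.** Let $a=\mathrm{sgn}(\beta^k)$ and $m=\|\beta^k\|_0$. By (2.2),

$$
\tau m\le a'G_+\delta-a'G(\beta^k-\gamma^\circ).
$$

Lemmas B.1 and B.2 then give

$$
\tau m\le\phi(\log_2q)\sqrt m\,\|\delta\|_2+15\phi\sqrt{C_1s}\,\big(\sqrt m+m/\sqrt q\big).
$$

For large $C_0$, the term containing $m/\sqrt q$ is at most $\tau m/2$. By (B.3),

$$
\|\beta^k\|_0\le Cs+C\log^2s\,(\Gamma_{k-1}-\Gamma_k). \tag{B.4}
$$

Under the hypothesis of (ii), use instead $|a'G_+\delta|\le R\|\delta\|_1+\|a\|_{(q)}\|\delta\|_{(q)}$. The same calculation gives $m\le CRs$.

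**Step 2: Bound the optimization error.** Let $\widehat\beta$ be a minimizer, $E=E(\widehat\beta)$ and $e=\beta^k-\widehat\beta$. Expanding $F$ at $\widehat\beta$ and using the subgradient bound in Lemma B.1 gives

$$
\Gamma_k\ge\tfrac12\|e\|_G^2+\tfrac\tau2\|e_{E^c}\|_1.
$$

Since $\Gamma_k$ and $|E|$ are at most $C_1s$, we have $\|e\|_1\le\sqrt{C_1s}\,(\|e\|_2+2\sqrt{\Gamma_k}/\tau)$. For large $C_0$, (B.1) now yields $\|e\|_{(q)}\le C\sqrt{\Gamma_k}$.

For $k\ge2$, (B.4) gives $\|\delta\|_0\le Cs\log^2s$, so $\|\delta\|_{(q)}\le C\log s\,\|\delta\|_2$. By (2.2), $G_+\delta\in\partial F(\beta^k)$. Convexity and Lemma B.2 imply

$$
\Gamma_k\le e'G_+\delta\le C\log s\,\sqrt{\Gamma_k}\,\|\delta\|_2.
$$

With (B.3), this gives $\Gamma_k\le C\log^2s\,(\Gamma_{k-1}-\Gamma_k)$. Hence $\Gamma_k\le Cs\exp(-ck/\log^2s)$ for all $k\ge0$. Substituting in (B.4) proves (i). ∎

### B.3. Proof of Theorem 3.2(iii)

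Condition on the point at which the last sweep starts, and let $\delta$ be the total change in that sweep. Let $j_t$ be the $t$th coordinate visited. After $t$ visits, let $\beta_{(t)}$ be the current point and $V_t$ the set of unvisited coordinates. Define

$$
f_{t,j}=\big(|[G(\beta_{(t)}-\gamma^\circ)]_j|-\tau/2\big)_+.
$$

If $j=j_t$ is nonzero after its update, then $f_{t,j}\ge\tau/2$. Also $f_{t,j}\le f_{t-1,j}+\phi|\delta_j|$. Thus

$$
\|\beta^k\|_0\le C\sum_tf_{t-1,j_t}^2+C\|\delta\|_2^2. \tag{B.5}
$$

By Lemma B.1, each $f_t$ has at most $q$ nonzero entries. So (B.1) and (B.2) give, for every set $I$,

$$
\|(f_{t'})_I\|_2\le\|(f_t)_I\|_2+\phi\|\beta_{(t')}-\beta_{(t)}\|_{(q)}. \tag{B.6}
$$

Divide the sweep at times $0=t_0<t_1<\cdots$, chosen so that $|V_{t_{i+1}}|=\lfloor|V_{t_i}|/2\rfloor$. Put

$$
a_i=\|(f_{t_i})_{V_{t_i}}\|_2,\qquad b_i=\phi\|\beta_{(t_{i+1})}-\beta_{(t_i)}\|_{(q)}.
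$$

Lemma B.1 and (B.2) give $a_0^2\le Cs$. The increments have disjoint supports, so $\sum_ib_i^2\le\phi^2\|\delta\|_{(q)}^2\le Cs$.

Given the first $t_i$ visits, each element of $V_{t_i}$ remains in $V_{t_{i+1}}$ with probability at most $1/2$. By (B.6) and $(x+y)^2\le\frac32x^2+3y^2$,

$$
\mathrm Ea_{i+1}^2\le\tfrac34\mathrm Ea_i^2+3\mathrm Eb_i^2.
$$

Hence $\sum_i\mathrm Ea_i^2\le Cs$.

For $t_i<t\le t_{i+1}$, the index $j_t$ is conditionally uniform on $V_{t-1}$. By (B.6), $\mathrm Ef_{t-1,j_t}^2\le\mathrm E(a_i+b_i)^2/|V_{t-1}|$. The reciprocals $1/|V_{t-1}|$ sum to at most one over this range of $t$. So the right side of (B.5) has expectation at most $Cs$. ∎

### B.4. Proof of Corollary 3.1

The upper bound is Theorem 3.2(i). Taking $G=I$, $z=0$ and $\beta^0=\gamma^\circ$ with $s$ entries equal to $2\lambda$ shows that $\mathcal M(s,k)\ge s$.

Now choose $\varepsilon$ with $[1-\varepsilon,1+\varepsilon]\subset[\phi^{-1},\phi]$, and let $H=c_1\log s$. Theorem 3.1 gives the lower bound for $k\le H^2\log H$. We may take its constant $C\ge2$. Then $H^2e^{-Ck/H^2}\le1$ for larger $k$, and the bound $\mathcal M(s,k)\ge s$ suffices. ∎

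## Appendix C. Proof of Theorem 4.1

Take $\Sigma$ from Section 5, of dimension $p_0=Nd_0$. By Lemma 5.1, $d_0\le CH^24^k$ when $H_0$ is large. Enlarging $H_0$ if necessary, $d_0(C_2H)^{2k+2}\le H^{7k}$. With $\nu=1/\sqrt{\log p}$, it follows that

$$
e_n:=\nu\sqrt{p_0}=o(\varrho),\qquad e_n=o(\sqrt s). \tag{C.1}
$$

Also $p_0\le s\log p\le p$ for large $n$. Set $\Sigma_p=\mathrm{diag}(\Sigma,I)$ and $\gamma_d=\lambda\gamma^\dagger$, padding vectors with zeros. Parts (i) and (ii) are immediate.

Let $\mathcal P$ be the set of the first $p_0$ coordinates. We measure coefficients and scores in units of $\lambda$ and drop the label $d$. Inequalities below hold with probability tending to one.

**Step 1: Bound the Gram matrices and scores.** Let $a_i$ be any of $1$, $(w_i^U)^2$, $w_i^Uw_i^D$, $\eta_i^2$ and $\epsilon_i^2$. These multipliers are independent of the controls. Their empirical second moment is $O_P(1)$, and their maximum is at most a power of $\log n$. Bernstein's inequality, applied conditionally on them, gives

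$$
\max_{j,j'}\Big|\frac1n\sum_ia_iU_{ij}U_{ij'}-(\mathrm Ea_1)(\Sigma_p)_{jj'}\Big|=O_P\Big(\sqrt{\frac{\log p}n}\Big)=o_P(\nu/s). \tag{C.2}
$$

Let $G$ and $G^*$ be the original and bootstrap Gram matrices. After rescaling by the loadings, both satisfy Assumption 3.1(ii) with $\phi=3$ at every level of order $s$.

Given $(\eta_i)$, the entries of $z=(n\lambda)^{-1}\sum_iU_i\eta_i$ are centered Gaussian with common variance $(1+o_P(1))/(n\lambda^2)$. Hence

$$
\|z\|_\infty\le1/c_0+o_P(1),\qquad\|z_{\mathcal P}\|_2=O_P(e_n). \tag{C.3}
$$

The first bound also holds in the outcome equation, so the outcome lasso is zero. Lemma B.1 gives $|\widehat J|\le Cs$ and $\|\tilde\gamma-\gamma^\dagger\|_1\le Cs$.

We can also justify the remark after Assumption 4.1. HL's loading is $(n^{-1}\sum_iU_{ij}^2\check\eta_i^2)^{1/2}$, for preliminary residuals $\check\eta_i$. Replacing $\check\eta_i$ by $\eta_i$ changes it by at most $\max_{i,j}|U_{ij}|\cdot O_P(\sqrt{s\log p/n})=O_P(\nu)$. Then (C.2) applies, and the outcome equation is handled in the same way.

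**Step 2: Locate the lasso.** By (C.2) and Assumption 4.1(iii), its optimality condition can be written as

$$
\Sigma_p(\tilde\gamma-\gamma^\dagger)+\zeta=z+\rho,\qquad\zeta\in\partial\|\tilde\gamma\|_1,\qquad\|\rho\|_\infty=O_P(\nu).
$$

For $j\notin\mathcal P$, this gives $|\tilde\gamma_j+\zeta_j|<1$, so $\tilde\gamma_j=0$. On $\mathcal P$, (5.3) gives

$$
\Sigma(\tilde\gamma-\bar\beta^0)+(\zeta-1_{\bar S})=z+\rho.
$$

Take the inner product with $\tilde\gamma-\bar\beta^0$ and use monotonicity of the subdifferential. This shows that $\|\tilde\gamma-\bar\beta^0\|_2=O_P(e_n)$, and hence also $\|(\zeta-1_{\bar S})_{\mathcal P}\|_2=O_P(e_n)$.

The entries of $\bar\beta^0$ on $\bar S$ are at least $\kappa/206$, and $|\zeta_j|=1$ on $\widehat J$. So the signs of $\tilde\gamma$ and $\bar\beta^0$ differ in $O_P(e_n^2)$ coordinates.

**Step 3: Locate the post-lasso.** Let $\widehat b=\widehat\gamma-\tilde\gamma$ and $\bar b=\mathbf 1\otimes b$. Let $\check b$ equal $\bar b$ on $\widehat J$ and zero elsewhere. By Step 2, $\|\check b-\bar b\|_2=O_P(e_n)$.

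The normal equations and the lasso conditions give $(G\widehat b)_j=\widehat\Psi_j\zeta_j$ for $j\in\widehat J$. By (5.1) and (5.3), the entries of $\Sigma\bar b$ are bounded by three. They equal $\zeta_j$ on $\widehat J$, except where the signs differ. Together with (C.2), these facts give

$$
\|[G(\widehat b-\check b)]_{\widehat J}\|_2=O_P(e_n).
$$

Since $\widehat b-\check b$ is supported on $\widehat J$, the sparse eigenvalue bound yields $\|\widehat b-\check b\|_2=O_P(e_n)$. Therefore

$$
\|\widehat\gamma-\gamma^\circ\|_2=O_P(e_n),\qquad\|\widehat b\|_2^2+\|\widehat b\|_1+\|\widehat\gamma-\gamma^\dagger\|_1\le Cs. \tag{C.4}
$$

**Step 4: Follow the bootstrap sweeps.** The bootstrap score is

$$
z^*=\frac1{n\lambda}\sum_iw_i^Uw_i^DU_i\eta_i-\frac1n\sum_iw_i^Uw_i^DU_iU_i'(\widehat\gamma-\gamma^\dagger).
$$

The first term is Gaussian given the weights and $(\eta_i)$, with variances as in Step 1. The second is uniformly $o_P(\nu)$ by (C.2) and (C.4). So $z^*$ also satisfies (C.3).

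By (C.4), the bootstrap objective at $\tilde\gamma$ exceeds its value at $\widehat\gamma$ by at most $Cs$. Lemma B.1 therefore applies with sparsity $Cs$. Every point $\beta$ visited by the algorithm satisfies $\|\beta-\widehat\gamma\|_1\le Cs$.

In the optimality condition of each coordinate update, replace $G^*$ by $\Sigma_p$ and the loading by one. The resulting error is $O_P(\nu)$, uniformly over coordinates and sweeps. Because $\Sigma_p$ is block diagonal, the iterates restricted to $\mathcal P$ satisfy

$$
(I+\Sigma_-)\beta^l+\Sigma_+\beta^{l-1}+\zeta^l-\Sigma\gamma^\circ=\Sigma(\widehat\gamma-\gamma^\circ)+z^*_{\mathcal P}+\rho^l,
$$

where $\max_l\|\rho^l\|_\infty=O_P(\nu)$. The right side has norm $O_P(e_n)$ uniformly in $l$, and so does $\beta^0-\bar\beta^0$. By (C.1), Proposition 5.1 applies. It gives

$$
|\widehat J^*|\ge NH^2/4\ge c\,sH^2e^{-Ck/H^2}.\qquad∎
$$

## References

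Andrews, D. W. K. (2002). Higher-order improvements of a computationally attractive $k$-step bootstrap for extremum estimators. *Econometrica* 70, 119–162.

Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli* 19, 521–547.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics* 34, 251–270.

Fu, W. J. (1998). Penalized regressions: the bridge versus the lasso. *Journal of Computational and Graphical Statistics* 7, 397–416.

Hansen, C. and Liao, Y. (2016). The factor-lasso and $k$-step bootstrap approach for inference in high-dimensional economic applications. arXiv:1611.09420.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34, 43–68.

Li, X., Zhao, T., Arora, R., Liu, H. and Hong, M. (2018). On faster convergence of cyclic block coordinate descent-type methods for strongly convex minimization. *Journal of Machine Learning Research* 18. arXiv:1607.02793.

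Oswald, P. (1994). On the convergence rate of SOR: a worst case estimate. *Computing* 52, 245–255.

Oswald, P. and Zhou, W. (2017). Random reordering in SOR-type methods. *Numerische Mathematik* 135, 1207–1220.

Tao, T. (2016). Finite time blowup for an averaged three-dimensional Navier–Stokes equation. *Journal of the American Mathematical Society* 29, 601–674.

Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM Journal on Optimization* 23, 1062–1091.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the lasso selection in high-dimensional linear regression. *Annals of Statistics* 36, 1567–1594.

Zhao, T., Liu, H. and Zhang, T. (2018). Pathwise coordinate optimization for sparse learning: algorithm and theory. *Annals of Statistics* 46, 180–218.
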